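\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title[A short proof of metastability for a subgradient-type method]{A short proof of metastability for a subgradient-type method for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pischke and Kohlenbach found an explicit rate of metastability for the method of Iiduka and Yamada, which solves equilibrium problems over the fixed point set of a firmly nonexpansive mapping. We give a short self-contained proof of their theorem, consisting of one inequality, used twice, and the pigeonhole principle. The proof yields their exact rate, and also a rate whose iterated function has degree two rather than eight in the counterfunction. Their two further convergence theorems follow in a few lines, and the moduli of continuity required in one of them can be dispensed with.
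\end{abstract}

\maketitle

\section{Introduction}

In \cite{PK}, Pischke and Kohlenbach analyze an algorithm of Iiduka and Yamada \cite{IY} by means of the quantitative theory of Fej\'er monotone sequences from \cite{KLN,KLAN}, which grew out of proof mining (see \cite{Koh08}). Sequences of this kind need not have a computable rate of convergence \cite{Neu}. One therefore looks for a \emph{rate of metastability}, that is, a bound in terms of $k$ and $g$ on the number $n$ in
\[
\forall k\in\NN\,\forall g\in\NN^\NN\,\exists n\in\NN\,\forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\le\frac1{k+1}\right),
\]
where $[n;m]:=\{n,\dots,m\}$. The main theorem of \cite{PK} provides such a bound, depending only on a few numerical data. The purpose of this paper is to prove that theorem more simply.

The algorithm concerns a firmly nonexpansive mapping $T:\RR^N\to\RR^N$ and a function $f:\RR^N\times\RR^N\to\RR$ which vanishes on the diagonal, is continuous in its first argument and is convex in its second.

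\begin{problem}[Equilibrium problem]\label{prob}
Determine $x\in\Fix(T)$ with $f(x,y)\ge0$ for every $y\in\Fix(T)$.
\end{problem}

\subsection{Preliminaries}
We work with the Euclidean norm on $\RR^N$. Closed balls are written $\overline{B_r(x)}$, the set $\NN$ contains $0$, and $h^{(s)}$ is the $s$-th iterate of $h$. Firm nonexpansiveness means $\norm{Tx-Ty}^2\le\langle x-y,Tx-Ty\rangle$ for all $x,y$. By expanding the second square below, this is the same as
\begin{equation}\label{eq:firm}
\norm{Tx-Ty}^2+\norm{(x-Tx)-(y-Ty)}^2\le\norm{x-y}^2 .
\end{equation}
Hence both $T$ and $\mathrm{Id}-T$ are nonexpansive.

\subsection{The method of Iiduka and Yamada}
The iteration has step sizes $\lambda_n>0$ and tolerances $\varepsilon_n\ge0$ as parameters.

\begin{algorithm}[\cite{IY}]\label{alg}
Start from any $x_0\in\RR^N$. At stage $n$, put $\rho_n:=\max_{i\le n}\norm{x_i}$ and $K_n:=\overline{B_{\rho_n+1}(0)}$.
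\begin{itemize}
\item Take $y_n\in K_n$ such that $f_n:=f(y_n,x_n)$ satisfies $f_n\ge0$ and $\max_{y\in K_n}f(y,x_n)\le f_n+\varepsilon_n$.
\item Take $\xi_n\in\partial f(y_n,\cdot)(x_n)$ and set $z_n:=x_n-\lambda_nf_n\xi_n$ and $x_{n+1}:=Tz_n$.
\end{itemize}
\end{algorithm}

Since the balls $K_n$ increase, we have
\begin{equation}\label{eq:past}
f(y_j,x_q)\le f_q+\varepsilon_q\qquad\text{whenever }j\le q.
\end{equation}
Let $\Omega:=\{v\in\Fix(T)\mid f(y_n,v)\le0\text{ for all }n\in\NN\}$.\footnote{The intersection defining $\Omega$ is printed in \cite{PK} as starting at $n=1$, but the index $0$ is included when it is used there, for instance in Lemma 4 and in the identity $\Omega=\bigcap_k\Omega_k'$.} Our standing assumptions are those of \cite[Theorem 17]{PK}:
\begin{itemize}
\item $u\in\Omega$ and $c_u\ge\norm{x_0-u}^2$;
\item $M>0$, and $\norm{\xi_n}\le M$ and $\lambda_n\in[a,b]\subseteq(0,2/M^2)$ for all $n$;
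\item $\tau:\NN\to\NN$ is nondecreasing, and $\varepsilon_n\le1/(k+1)$ whenever $n\ge\tau(k)$;
\item $L\ge\mathrm{diam}\{x_n\mid n\in\NN\}$, and $e\ge f_n$ for all $n$.
\end{itemize}
Iiduka and Yamada showed that $(x_n)$ then converges to a solution of Problem \ref{prob}. This will be reproved along the way.

\subsection{The results and their relation to earlier work}
The main theorem of \cite{PK} appears below as Theorem \ref{thm:PK}, with the same hypotheses and the same bound. Its original proof starts from several estimates of \cite{IY}. These are combined with a rate of metastability for monotone sequences to locate approximate $\Omega$-points. A separate perturbation analysis gives a modulus of uniform Fej\'er monotonicity, and both are inserted into \cite[Theorem 5.1]{KLN}. That abstract theorem has since been extended (see \cite{KP,Pis,FP}), but we know of no other proof of the result of \cite{PK}.

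Two observations make most of this work unnecessary.
\begin{enumerate}
\item Inequality \eqref{eq:firm} controls $\norm{z_n-x_{n+1}}^2$. The earlier proof passes to $\norm{x_n-x_{n+1}}^2$ at the cost of a term linear in $f_n$. If this passage is omitted, the residuals are seen at once to be square-summable. A good iterate is then found by taking the smallest residual in a block of indices.
\item A subgradient step can be cut into two pieces, one which does not increase the distance to a given late iterate and one which is short. The approximate Fej\'er inequality thus follows from the exact one by the triangle inequality, and its error is linear.
\end{enumerate}

No outside result on the algorithm or on Fej\'er monotonicity is used in our proofs, but several ideas are borrowed. Lemma \ref{lem:step} is the usual computation for steps of Polyak type \cite{Pol}, also used in \cite{IY}. The two observations adapt familiar facts about projection methods (see \cite{BB}): the decrements of successive steps add up, and relaxed projections onto half-spaces are nonexpansive. The idea of applying the pigeonhole principle to increasingly good iterates is that of Kohlenbach, Leu\c{s}tean and Nicolae \cite[Theorem 5.1 and Example 2.8]{KLN}, who build on \cite{Koh05}. We carry it out in full.

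Section \ref{sec:main} contains the entire proof of the main theorem. Section \ref{sec:further} treats the two refinements given in \cite{PK}.

\section{A direct quantitative analysis}\label{sec:main}

We use the residuals $R_n:=\norm{x_n-Tx_n}+(1+bM)f_n$ and the constants
\[
\alpha:=a(2-bM^2),\qquad C:=c_u\left(1+\frac{(1+2bM)^2}{\alpha}\right),\qquad P(k):=\ceil*{8(k+1)\sqrt NL}^N .
\]

\begin{lemma}\label{lem:step}
Let $j\in\NN$ and $p\in\RR^N$. If $t=0$ or $0\le t\le f_j-f(y_j,p)$, then
\[
\norm{x_j-\lambda_jt\xi_j-p}^2\le\norm{x_j-p}^2-\alpha t^2 .
\]
\end{lemma}

\begin{proof}
The subgradient inequality says $\langle x_j-p,\xi_j\rangle\ge f_j-f(y_j,p)$, so $t\langle x_j-p,\xi_j\rangle\ge t^2$. Expand the square and use $\lambda_j(2-\lambda_jM^2)\ge\alpha$.
\end{proof}

We apply this once with $p$ in $\Omega$ and once with $p$ a later iterate.

\begin{lemma}\label{lem:two}
We have
\begin{enumerate}
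\item[(i)] $\sum_{n=0}^\infty R_n^2\le C$;
\item[(ii)] $\norm{x_{j+1}-x_q}\le\norm{x_j-x_q}+R_q+bM\min\{e,\varepsilon_q\}$ whenever $j\le q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $v\in\Omega$, inequality \eqref{eq:firm} and Lemma \ref{lem:step} with $t=f_n$ give
\begin{equation}\label{eq:fejer}
\norm{x_{n+1}-v}^2+\norm{z_n-x_{n+1}}^2\le\norm{z_n-v}^2\le\norm{x_n-v}^2-\alpha f_n^2 .
\end{equation}
Taking $v=u$ and summing, we get $\sum_n\bigl(\norm{z_n-x_{n+1}}^2+\alpha f_n^2\bigr)\le c_u$. Since $\mathrm{Id}-T$ is nonexpansive and $\norm{x_n-z_n}\le bMf_n$, we have $R_n\le\norm{z_n-x_{n+1}}+(1+2bM)f_n$. By the Cauchy--Schwarz inequality,
\[
R_n^2\le\left(1+\frac{(1+2bM)^2}{\alpha}\right)\left(\norm{z_n-x_{n+1}}^2+\alpha f_n^2\right),
\]
and (i) follows.

(ii) Put $d:=\min\{f_j,f_q+\varepsilon_q\}$ and $t:=f_j-d$. By \eqref{eq:past}, Lemma \ref{lem:step} applies with $p=x_q$, so the point $x_j-\lambda_jt\xi_j$ is no farther from $x_q$ than $x_j$ is. This point lies within $bMd$ of $z_j$. As $T$ is nonexpansive,
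\[
\norm{x_{j+1}-x_q}\le\norm{z_j-x_q}+\norm{Tx_q-x_q}\le\norm{x_j-x_q}+bMd+\norm{Tx_q-x_q}.
\]
It remains to note that $d\le f_q+\min\{e,\varepsilon_q\}$.
\end{proof}

In the next theorem, $A$ gives the start and $B$ the length of a block in which we look for a small residual.

\begin{theorem}[Metastability]\label{thm:main}
Let $k\in\NN$ and $g\in\NN^\NN$, and put $l(n):=4(k+1)g(n)$. Let $A,B:\NN\to\NN$ be nondecreasing functions such that, for all $n$,
\[
A(n)\ge n+g(n),\qquad A(n)\ge\tau\left(\floor*{\min\{bM\,l(n),\,2be\,l(n)^2\}}\right),\qquad B(n)\ge4C\,l(n)^2 .
\]
Then there are $n\le(A+B)^{(P(k))}(0)$ and $q\ge A(n)$ with $R_q^2\le C/(B(n)+1)$ such that
\[
\forall i\in[n;n+g(n)]\left(\norm{x_i-x_q}\le\frac1{2(k+1)}\right).
\]
In particular, $\norm{x_i-x_j}\le1/(k+1)$ for all $i,j\in[n;n+g(n)]$.
\end{theorem}

\begin{proof}
Put $n_0:=0$, and let $n_{s+1}$ be an index of smallest residual in $[A(n_s);A(n_s)+B(n_s)]$. The sequence $(n_s)$ is nondecreasing, $n_s\le(A+B)^{(s)}(0)$ by induction, and $R_{n_{s+1}}^2\le C/(B(n_s)+1)$ by Lemma \ref{lem:two}(i).

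All iterates lie in a cube of side $L$, which splits into $P(k)$ cubes of diameter at most $1/(8(k+1))$. Hence there are $r<s\le P(k)$ such that $n:=n_r$ and $q:=n_s$ satisfy
\[
\norm{x_n-x_q}\le\frac1{8(k+1)}.
\]
(If $L=0$, any pair $r<s$ has this property, and we take $r=0$.) Then $n\le n_{P(k)}\le(A+B)^{(P(k))}(0)$. Since $n_{s-1}\ge n$, we also have $q\ge A(n)$ and $R_q^2\le C/(B(n)+1)$.

Write $l:=l(n)$. The condition on $B$ gives $lR_q\le1/2$. The second condition on $A$ gives $bMl\varepsilon_q\le1$ or $2bel^2\varepsilon_q\le1$. In either case $l\,bM\min\{e,\varepsilon_q\}\le1$, because $(bM\min\{e,\varepsilon_q\})^2\le b^2M^2e\varepsilon_q\le2be\varepsilon_q$. As $q\ge n+g(n)$, we may sum Lemma \ref{lem:two}(ii) over $n\le j<i$ for any $i\in[n;n+g(n)]$. This yields
\[
\norm{x_i-x_q}\le\norm{x_n-x_q}+g(n)\bigl(R_q+bM\min\{e,\varepsilon_q\}\bigr)\le\frac1{8(k+1)}+\frac{1/2+1}{4(k+1)}=\frac1{2(k+1)}.\qedhere
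\]
\end{proof}

The rate of Pischke and Kohlenbach corresponds to one choice of $A$ and $B$. Their data are
\begin{gather*}
\beta:=\left(1+\sqrt{2be(1+M)}\right)^2,\qquad\sigma:=\ceil*{\frac{\sqrt{2MbL}}{\sqrt[4]\alpha}+\frac{Mb+1}{\sqrt\alpha}+1},\\
\chi_{k,g}(n):=\max_{i\le n}\max\left\{i+g(i),\floor*{16(k+1)^2g(i)^2\beta}\right\},\\
\Phi(m):=2\ceil*{16c_u\sigma^4(m+1)^4}+\max\{m,\tau(2m+1)\}+1,
\end{gather*}
where $\chi_{k,g}(n)$ is the number called $\chi_g^{max}(n,4k+3)$ in \cite{PK}.

\begin{theorem}[{Pischke and Kohlenbach, \cite[Theorem 17]{PK}}]\label{thm:PK}
For $k\in\NN$ and $g\in\NN^\NN$, put $\Sigma(k,g):=(\Phi\circ\chi_{k,g})^{(P(k))}(0)$. Then
\[
\exists n\le\Sigma(k,g)\,\forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\le\frac1{k+1}\right).
\]
\end{theorem}

\begin{proof}
Let $\chi:=\chi_{k,g}$ and split $\Phi\circ\chi=A+B$, where
\begin{equation}\label{eq:AB}
A:=\max\{\chi,\tau(2\chi+1)\},\qquad B:=2\ceil*{16c_u\sigma^4(\chi+1)^4}+1\ \ge\ 4C(\chi+1)^2 .
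\end{equation}
The inequality holds since $\sigma\ge1+(1+bM)/\sqrt\alpha$ implies $C\le4c_u\sigma^2$. As $\beta\ge\max\{1,2be\}$, the number $\chi(n)$ is at least each of $n+g(n)$, $\floor{2be\,l(n)^2}$ and $l(n)^2$. So Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}[A quadratic rate]
With $G(n):=\max_{i\le n}g(i)$, Theorem \ref{thm:main} also gives the rate $H^{(P(k))}(0)$, where
\[
H(n):=\max\bigl\{n+G(n),\ \tau(\floor{4bM(k+1)G(n)})\bigr\}+\ceil*{64C(k+1)^2G(n)^2}.
\]
This rate does not involve $e$. Leaving $\tau$ aside, $H$ has degree one in $n$ and degree two in $(k+1)G(n)$. For $\Phi\circ\chi_{k,g}$ the degrees are four and eight.

The degree two cannot be lowered. Let $g$ be a constant $G\ge3$, and take $N=2$, $f\equiv0$ and $\norm{x_0}=1$. Let $T$ be the average of the identity and the rotation by $2\pi/G$, which is $\cos(\pi/G)$ times the rotation by $\pi/G$. Then
\[
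\norm{x_n-x_{n+G}}\ge\cos^n(\pi/G)\ge1-\frac{n\pi^2}{2G^2}>\frac12\qquad\text{for }n<G^2/\pi^2 .
\]
On the other hand, with $a=b=M=c_u=1$, $L=2$, $\varepsilon_n=0$, $\tau\equiv0$ and $k=1$, our rate is $O(G^2)$.
\end{remark}

\begin{remark}[The limit]\label{rem:limit}
The proof of Lemma \ref{lem:two}(i) uses neither $L$ nor $e$, and shows that $L=2\sqrt{c_u}$ and $e=\sqrt{c_u/\alpha}$ are always admissible. A metastable sequence is Cauchy, so $(x_n)$ has a limit $x$, and $Tx=x$ because $R_n\to0$.

That $x$ solves Problem \ref{prob} follows by the standard argument of Minty type. If $\norm{y-x}<1$, then $y\in K_q$ and hence $f(y,x_q)\le f_q+\varepsilon_q$ for large $q$. The finite convex function $f(y,\cdot)$ is continuous, so $f(y,x)\le0$. Now let $v\in\Fix(T)$ and $y:=(1-t)x+tv$ with $t>0$ small. Then
\[
0=f(y,y)\le(1-t)f(y,x)+tf(y,v)\le tf(y,v).
\]
Dividing by $t$ and letting $t\to0$ gives $f(x,v)\ge0$.
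\end{remark}

\section{Further consequences}\label{sec:further}

The other two convergence theorems of \cite{PK} refer to the decreasing sets
\[
\Omega_m':=\left\{p\in\RR^N\;\middle|\;\norm{p-Tp}\le\frac1{m+1}\text{ and }f(y_j,p)\le\frac1{m+1}\text{ for all }j\le m\right\}.
\]
By \eqref{eq:past}, a late iterate with a small residual belongs to such a set:
\begin{equation}\label{eq:member}
q\ge\max\{m,\tau(2m+1)\}\ \text{ and }\ R_q\le\frac1{2(m+1)}\quad\Longrightarrow\quad x_q\in\Omega_m'.
\end{equation}

\subsection{Intervals of approximate solutions}
Here the aim is to bound an index $n$ with the stronger property
\begin{equation}\label{eq:strong}
\forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\le\frac1{k+1}\text{ and }x_i\in\Omega_k'\right).
\end{equation}

\begin{theorem}[{Pischke and Kohlenbach, \cite[Theorem 23]{PK}}]
Suppose that $\mu_j:\NN\to\NN$, for $j\in\NN$, are such that $|f(y_j,p)-f(y_j,p')|\le1/(m+1)$ whenever $p,p'\in\overline{B_L(x_0)}$ and $\norm{p-p'}\le1/(\mu_j(m)+1)$. Given $k$ and $g$, put
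\[
\omega:=\max\Bigl\{4k+3,\max_{j\le k}\mu_j(2k+1)\Bigr\},\qquad k_0:=\max\left\{k,\ceil*{\frac{\omega-1}2}\right\},\qquad\chi:=\max\{2k+1,\chi_{k_0,g}\}.
\]
Then \eqref{eq:strong} holds for some $n\le(\Phi\circ\chi)^{(P(k_0))}(0)$.
\end{theorem}

\begin{proof}
Define $A$ and $B$ from this $\chi$ by \eqref{eq:AB}. As before, Theorem \ref{thm:main} applies, now with $k_0$ in place of $k$. By \eqref{eq:AB} and \eqref{eq:member}, the indices $n,q$ it provides satisfy $x_q\in\Omega'_{\chi(n)}\subseteq\Omega'_{2k+1}$. For $i\in[n;n+g(n)]$ we have $\norm{x_i-x_q}\le1/(2k_0+2)\le1/(\omega+1)$. Passing from $p=x_q$ to $p=x_i$ therefore changes $\norm{p-Tp}$, and each $f(y_j,p)$ with $j\le k$, by at most $1/(2k+2)$. Thus $x_i\in\Omega_k'$.
\end{proof}

It is known from \cite[Theorem 5.8]{KLN} that quantitative asymptotic regularity can take the place of continuity assumptions of this kind. In our setting, a count based on Lemma \ref{lem:two}(i) is enough to remove the moduli $\mu_j$.

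\begin{theorem}
Let $k,g,A,B$ be as in Theorem \ref{thm:main}, with $A(n)>n+g(n)$ for all $n$ and $A(0)\ge\max\{k,\tau(2k+1)\}$. Put $D:=\floor{4C(k+1)^2}$. Then \eqref{eq:strong} holds for some $n\le(A+B)^{(P(k)+D+1)}(0)$.
\end{theorem}

\begin{proof}
Take $(n_s)$ from the proof of Theorem \ref{thm:main}. The intervals $[n_s;n_s+g(n_s)]$ with $1\le s\le P(k)+D+1$ are disjoint and begin no earlier than $A(0)$. By Lemma \ref{lem:two}(i), at most $D$ indices $i$ have $R_i>1/(2k+2)$. So, by \eqref{eq:member}, at least $P(k)+1$ of the intervals contain only indices $i$ with $x_i\in\Omega_k'$. Apply the pigeonhole principle to the left endpoints of these intervals. The rest of that proof is unchanged.
\end{proof}

\subsection{Rates of convergence under regularity}
Finally, we combine Lemma \ref{lem:two}(i) with the argument of \cite[Theorem 4.1]{KLAN}. Let $x$ be the solution of Problem \ref{prob} from Remark \ref{rem:limit}.

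\begin{theorem}
Suppose that $\psi:(0,\infty)\to\NN$ satisfies $\mathrm{dist}(p,\Omega)<\delta$ for all $\delta>0$ and all $p\in\Omega'_{\psi(\delta)}\cap\overline{B_{\sqrt{c_u}}(u)}$. Let $k\in\NN$ and $m:=\psi(1/(2k+2))$. Then
\[
\forall n\ge\max\{m,\tau(2m+1)\}+\floor*{4C(m+1)^2}\ \left(\norm{x_n-x}<\frac1{k+1}\right).
\]
\end{theorem}

\begin{proof}
Consider the $\floor{4C(m+1)^2}+1$ consecutive indices starting at $\max\{m,\tau(2m+1)\}$. By Lemma \ref{lem:two}(i), one of them, say $q$, has $R_q\le1/(2m+2)$. Then $x_q\in\Omega_m'$ by \eqref{eq:member}, and $\norm{x_q-u}\le\sqrt{c_u}$ by \eqref{eq:fejer}. So some $v\in\Omega$ has $\norm{x_q-v}<1/(2k+2)$. By \eqref{eq:fejer}, all $x_n$ with $n\ge q$ lie within $\norm{x_q-v}$ of $v$, and hence so does $x$. The triangle inequality gives the claim.
\end{proof}

Since $C\le4c_u\sigma^2$, this threshold is at most $\Phi(m+1)$, which is the one given in \cite[Theorem 31]{PK}.

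\end{document}
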